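# How Many Types? Finite Mixture Estimation under Continuous Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural panel data models are routinely estimated by maximum likelihood with $K$ unobserved types. We determine how large $K$ must be for valid inference when heterogeneity is in fact continuous. In dynamic nonlinear models with smoothly distributed $q$-dimensional effects, there is a threshold of order $(T\ln(N/T))^{q/2}$. Above it, the estimator is $\sqrt{NT}$-normal and correctly centered without bias correction, even when $N$ is an arbitrarily large power of $T$. Below it, under a sign condition, bias dominates sampling error. The threshold depends on the model only through the Fisher volume of the support of heterogeneity. Its constant is governed by sphere packing, and we find it exactly for $q=1,2,8,24$. Selecting $K$ by AIC or BIC delivers valid inference.

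**JEL codes:** C14, C23, C38.

**Keywords:** Finite mixtures, panel data, incidental parameters, structural models, sphere packing.

## 1 Introduction

Since Heckman and Singer (1984) and Keane and Wolpin (1997), the standard treatment of unobserved heterogeneity in structural work has been to posit $K$ types and maximize a mixture likelihood. The types are an approximation, and they are costly, because the model must be solved once for each of them. Is the resulting inference valid when heterogeneity is continuous? If so, how many types does it take?

Bonhomme, Lamadon and Manresa (2017, BLM hereafter) proposed to study discrete estimators by letting $K$ grow with the number of individuals $N$ and the number of periods $T$. For a two-step estimator based on kmeans, they obtain an approximation bias of order $K^{-2/q}$ and an incidental parameter bias of order $1/T$. More groups remove the first but not the second. Their jackknife inference is accordingly justified when $N$ and $T$ are of the same order. They leave the joint estimation of groups and parameters as an open problem (their footnote 22), and their analysis does not cover the mixture estimator.

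This paper answers both questions for the mixture estimator. Let $V$ be the volume of the support of heterogeneity in the Fisher metric. Let $r_q$ be the largest minimal distance of a lattice in $\mathbb R^q$ with unit covolume. Up to factors $T^{o(1)}$, and terms smaller than sampling error, the bias is at most

$$K^{-2/q}\exp\left(-4\pi^2r_q^2\,\frac{(K/V)^{2/q}}{T}\right).$$

No incidental parameter bias remains. We also prove a lower bound of the same form, with $r_q$ replaced by the Cohn–Elkies sphere packing bound. With a scalar effect the two coincide, and inference switches from invalid to valid at

$$K=\frac V\pi\sqrt{\frac{T\ln(N/T)}{8}}.$$

The reason is that each type contributes to the fitted distribution a nearly Gaussian bump of width $T^{-1/2}$. Once neighboring bumps overlap, their sum is flat up to a ripple, whose size depends on the lowest frequency in the arrangement of types. Maximizing that frequency with a given number of types is a packing problem. The main work is to show that, in a general dynamic model, the bias behaves like the *square* of the ripple.

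**Related literature and outline.** Hahn and Moon (2010) and Bonhomme and Manresa (2015) study joint estimation when the population is discrete. Beyhum and Mugnier (2025) obtain inference after two-step discretization in linear models with two-way heterogeneity. Arellano and Bonhomme (2009) characterize the $1/T$ bias of parametric random-effects estimators. Van der Vaart (1996) proves efficiency of nonparametric mixture maximum likelihood in particular models, and we share his use of exact score equations.

Dhaene and Weidner (2023), Bonhomme, Jochmans and Weidner (2024), and Beyhum, Dhaene, Pakel and Weidner (2026) design estimators that remove incidental parameter bias to high order. We use an iteration like that of Dhaene and Weidner as a proof device (Lemma A4). None of these papers determines the number of types.

The closest result on that question is by Ma, Wu and Yang (2024). They find, within constant factors, the number of components needed to approximate the worst-case univariate Gaussian mixture density. We obtain the constant, in general dynamic models, and for an estimator of structural parameters. Our entropy bound follows the local moment matching of Zhang (2009). Lemma A2 is a counterpart for dynamic likelihoods of the Gaussian regret–Hellinger inequalities of Jiang and Zhang (2009) and Chen and Wu (2026). The last step of our lower bound is a local, quantitative version of the linear programming method of Delsarte, Goethals and Seidel (1977) and Cohn and Elkies (2003). Cohen, Cohn and Viazovska (2026) apply that method to configurations with a spectral gap.

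Section 2 defines the estimators, Section 3 contains the main results, and Section 4 treats the choice of $K$. Section 5 concludes. Appendix A contains the proofs.

## 2 Joint estimation with discrete types

We observe $Y_i=(Y_{i0},\dots,Y_{iT})$ for $i=1,\dots,N$, where $Y_{it}$ collects outcomes and state variables. Given $\alpha_{i0}\in\mathcal A\subset\mathbb R^q$, the sequence is a Markov chain with transition density $f(y'\mid y,\alpha_{i0},\theta_0)$, where $\theta_0\in\Theta$. The individual log-likelihood is $\ell(Y_i,\alpha,\theta)=\sum_{t=1}^T\ln f(Y_{it}\mid Y_{i,t-1},\alpha,\theta)$.

The *$K$-type mixture estimator* is

$$(\widehat\theta,\widehat G)\in\operatorname*{argmax}_{\theta,G}\ \sum_{i=1}^N\ln p_{G,\theta}(Y_i),\qquad p_{G,\theta}(y)=\int e^{\ell(y,a,\theta)}\,dG(a),\tag{1}$$

where $G$ ranges over distributions on $\mathcal A$ with at most $K$ atoms. The *one-step grouped fixed-effects estimator* $\widehat\theta^{1step}$ of BLM maximizes $\sum_i\max_{k\le K}\ell(Y_i,a_k,\theta)$ over $\theta$ and $a_1,\dots,a_K$.

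**Example 1: dynamic discrete choice.** The vector $Y_{it}$ contains a choice and a state with finite supports, and possibly a normally distributed payoff. Choice probabilities solve a dynamic program with logit shocks, and utilities depend on $(\alpha_{i0},\theta_0)$.

**Example 2: static models.** In the Neyman–Scott model, $Y_{it}\sim\mathcal N(\alpha_{i0},\theta_0I_q)$. In the logit model, a binary outcome has probability $\Lambda(X_{it}'\theta_0+\alpha_{i0})$. The covariates are i.i.d., bounded, independent of $\alpha_{i0}$, and have nonsingular variance.

## 3 Asymptotic properties of joint estimators

### 3.1 A first expansion

Write $\gamma=(\alpha,\theta)$ and $\Gamma=\mathcal A\times\Theta$.

**Assumption 1.** *(regularity)*

*(i) The set $\Gamma$ is compact and convex. The $(Y_i,\alpha_{i0})$ are i.i.d., with $\alpha_{i0}\sim G_0$. Both $\theta_0$ and the support of $G_0$ are interior. The initial state is independent of $\alpha_{i0}$.*

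*(ii) The support of $f$ does not depend on $\gamma$, and $\ln f$ extends holomorphically to a complex neighborhood of $\Gamma$. There, $|\nabla_\gamma\ln f(y'\mid y,\gamma)|\le\bar\ell(y,y')$, where $\sup_{y,\gamma\in\Gamma}\mathbb E_\gamma[e^{c\bar\ell(y,Y_1)}\mid Y_0=y]<\infty$ for some $c>0$.*

*(iii) The chain converges geometrically in total variation to a stationary law, uniformly in the initial state and in $\gamma\in\Gamma$.*

*(iv) The stationary per-period divergence $\mathrm{KL}(\gamma,\gamma')$ is positive for $\gamma\ne\gamma'$. The stationary Fisher information $I(\gamma)$ is positive definite.*

In Example 1, parts (ii) and (iii) hold when the primitives are analytic in $\gamma$, and the finite chain is irreducible and aperiodic with a fixed set of possible transitions. Part (iv) requires that one long time series identify $\gamma$.

Evaluating the blocks of $I$ at $(\alpha,\theta_0)$, let $J(\alpha)=I_{\alpha\alpha}$, $\Pi(\alpha)=I_{\theta\alpha}J^{-1}$, $H(\alpha)=I_{\theta\theta}-\Pi I_{\alpha\theta}$, and $H=\int H(\alpha)\,dG_0$. The efficient score is

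$$W(y,a,\theta)=\nabla_\theta\ell(y,a,\theta)-\Pi(a)\nabla_a\ell(y,a,\theta),\qquad s_i=W(Y_i,\alpha_{i0},\theta_0)/T.$$

Let $B(K)=\min_{a_1,\dots,a_K}\frac1N\sum_i\min_k|\alpha_{i0}-a_k|^2$. By compactness, $B(K)=O(K^{-2/q})$.

**Theorem 1.** *Under Assumption 1, as $N,T,K\to\infty$,*

$$\widehat\theta^{1step}=\theta_0+H^{-1}\frac1N\sum_{i=1}^Ns_i+O_p\left(\frac1T\right)+O_p(B(K))+o_p\left(\frac1{\sqrt{NT}}\right).$$

*The same holds for $\widehat\theta$, with $(\ln T)/T$ in place of $1/T$.*

For fully specified likelihoods, this is the expansion that BLM ask for. For the mixture estimator it is far from sharp, as we now show.

### 3.2 Enough types

**Assumption 2.** *(smooth heterogeneity) $G_0$ has an infinitely differentiable density $g$, and $|\partial^jg|\le C_{j,\delta}\,g^{1-\delta}$ for every multi-index $j$ and every $\delta\in(0,1)$.*

**Assumption 3.** *(rates) $T\to\infty$ and $\ln N/\ln T\to\nu$, where $\max(1,q-1)<\nu<\infty$.*

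Assumption 2 requires $g$ to decay smoothly at the edge of its support. An example is any smooth positive function times $e^{-1/(1-|\alpha|^2)}$ on the unit ball. The researcher knows neither $g$ nor its support. Under Assumption 3, a bias of order $1/T$ dominates sampling error.

Define

$$V=\int_{\{g>0\}}\sqrt{\det J(\alpha)}\,d\alpha,\qquad \kappa=\frac{(K/V)^{1/q}}{\sqrt T},\qquad K^+=V\left(\frac{T\ln(N/T)}{8\pi^2r_q^2}\right)^{q/2}.$$

Thus $\kappa$ is the number of types per standard error of an individual effect, in each direction. We write $X=\widetilde O_p(Y)$ when $X=O_p(T^\delta Y)$ for every $\delta>0$. Let $p_0=p_{G_0,\theta_0}$.

**Lemma 1.** *Let Assumptions 1–3 hold, with $\kappa$ bounded away from zero. There is a distribution $G$ with at most $K$ atoms such that*

$$\frac1N\sum_{i=1}^N\ln\frac{p_{G,\theta_0}(Y_i)}{p_0(Y_i)}\ge-\widetilde O_p\left(e^{-4\pi^2r_q^2\kappa^2}+\frac1N\right).$$

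**Theorem 2.** *Under Assumptions 1–3, as $K\to\infty$,*

$$\widehat\theta=\theta_0+H^{-1}\frac1N\sum_{i=1}^Ns_i+\widetilde O_p\left(K^{-2/q}e^{-4\pi^2r_q^2\kappa^2}\right)+o_p\left(\frac1{\sqrt{NT}}\right).\tag{2}$$

*In particular, if $K\ge(1+\delta)K^+$ for some $\delta>0$, then*

$$\sqrt{NT}\,(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,H^{-1}).\tag{3}$$

There is no upper limit on $K$. The variance in (3) is that of the fixed-effects estimator (Hahn and Newey, 2004).

### 3.3 Too few types

For a vector $v$, let $Q_v(\alpha)$ be the Hessian at $a=\alpha$ of the map $a\mapsto\lim_{T}\frac1T\mathbb E_{\alpha,\theta_0}[v'W(Y,a,\theta_0)]$.

**Assumption 4.** *(sign) For some $v$, $Q_v(\alpha)$ is positive definite on the support of $G_0$.*

A condition of this kind is needed because discretization is harmless in some models, such as linear regression with covariates independent of the effects. The leading bias of the fixed-effects profile score in direction $v$ is $-\frac12\operatorname{tr}(Q_vJ^{-1})$. For $q=1$, Assumption 4 therefore says that this bias has the same sign for all individuals.

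**Example 2 (continued).** In the Neyman–Scott model, $Q_1=I_q/\theta_0^2$. In the logit model with $\theta_0\neq0$, take $v=-\theta_0$. Then $Q_v=2\,\mathbb E[\Lambda(1-\Lambda)\,\theta_0'(X-\Pi)\,\Lambda]$. This is a weighted covariance between the index and an increasing function of it, so it is positive.

Use the Fourier transform $\widehat F(z)=\int F(\xi)e^{-2\pi i\xi'z}d\xi$. Let $\bar r_q$ be the infimum of the radii $r$ for which there is an even continuous function $F$, with $F$ and $\widehat F$ integrable, such that

$$F(0)=\widehat F(0)=1,\qquad\widehat F\ge0,\qquad F(\xi)\le0\ \text{ for }|\xi|\ge r.\tag{4}$$

Define $K^-$ as $K^+$, with $\bar r_q$ in place of $r_q$.

**Theorem 3.** *Let Assumptions 1–4 hold. Let $K\to\infty$ with $K\le(1-\delta)K^-$ for some $\delta>0$. Then, for every $\delta'>0$, with probability tending to one,*

$$|\widehat\theta-\theta_0|\ge T^{-\delta'}K^{-2/q}e^{-4\pi^2\bar r_q^2\kappa^2}.$$

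*In particular, $\sqrt{NT}\,|\widehat\theta-\theta_0|\xrightarrow{p}\infty$.*

The ratio $K^-/K^+=(r_q/\bar r_q)^q$ is the density of the best lattice packing divided by the Cohn–Elkies bound. It is positive in every dimension, and about $0.95$ for $q=3,4$ (Cohn and Elkies, 2003). It equals one in the following cases, where Theorems 2 and 3 give the exact threshold and the exact exponent of the bias.

| $q$ | $r_q^2=\bar r_q^2$ | Source of $F$ |
|---|---|---|
| 1 | $1$ | the triangle function on $[-1,1]$ |
| 2 | $2/\sqrt3$ | OpenAI (2026) |
| 8 | $2$ | Viazovska (2017) |
| 24 | $4$ | Cohn et al. (2017) |

The entry for $q=2$ comes from a recent computer-assisted preprint. None of our proofs depends on it.

### 3.4 Average effects

Counterfactuals are typically averages $\Phi_0=\int\varphi(\alpha,\theta_0)\,dG_0(\alpha)$. Let $\varphi$ be infinitely differentiable, and let $\widehat\Phi=\int\varphi(a,\widehat\theta)\,d\widehat G(a)$. The same number of types suffices.

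**Corollary 1.** *Under Assumptions 1–3, if $K\ge(1+\delta)K^+$ for some $\delta>0$, then*

$$\widehat\Phi=\frac1N\sum_{i=1}^N\varphi(\alpha_{i0},\theta_0)+o_p(N^{-1/2}).\tag{5}$$

## 4 Applying the mixture estimator

The threshold involves the unknown volume $V$, but the usual information criteria adapt to it. Let $\widehat K$ minimize $-2\sum_i\ln p_{\widehat G,\widehat\theta}(Y_i)+(q+1)K\,\omega_N$ over $K\le N$, where $0\le\omega_N=O(\ln N)$. This includes AIC and BIC.

**Corollary 2.** *Under Assumptions 1–3, (3) and (5) hold with $K=\widehat K$.*

The proofs show that $\widehat G$ converges weakly to $G_0$ in probability. Hence $H$ and the variance of $\varphi(\alpha_{i0},\theta_0)$ can be estimated by plugging in $(\widehat\theta,\widehat G)$.

For a sense of scale, take the dimensions of BLM's migration sample, $N=1889$ and $T=16$. Then $K^+\approx0.98\,V$ for $q=1$, and $K^+\approx0.84\,V$ for $q=2$. These values come from an asymptotic formula, whose finite-sample accuracy we have not studied.

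## 5 Conclusion

Under smooth heterogeneity, a finite mixture with enough types removes both the approximation bias and the incidental parameter bias. The number required exceeds by only a logarithmic factor the $T^{q/2}$ groups that bring two-step grouped fixed-effects to a bias of order $1/T$.

The gain requires stronger assumptions than BLM make. The dependence of covariates on heterogeneity must be modeled, the initial state is exogenous, and $g$ is smooth. Densities with sharp edges, time-varying heterogeneity, and the exact threshold in other dimensions remain open.

# APPENDIX

## A Proofs

### A.1 Notation and preliminary results

The constants $c,C>0$ may change from line to line. We write $X\prec Y$, or $X=\widetilde O(Y)$, if $|X|\le T^\delta Y$ for every $\delta>0$ and all large $T$, uniformly in free variables. For sample quantities this is understood with probability tending to one. In remainders $O(T^{-M})$, the exponent $M$ can be taken arbitrarily large, if necessary by expanding to a higher fixed order. Sample averages are denoted by $P_N$.

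**Lemma A1.** *Let $U(y,y',\gamma)$ be holomorphic in $\gamma$ and bounded by $C(1+\bar\ell)$. For real $\gamma$, let it be real with stationary mean zero under $\gamma$. Put $S=T^{-1/2}\sum_tU(Y_{t-1},Y_t,\gamma)$. The following hold under $\gamma$, uniformly in $\gamma\in\Gamma$ and in the initial state.*

*(a) $\mathbb Ee^{z'S}\le Ce^{C|z|^2}$ for $|z|\le c\sqrt T$.*

*(b) Each moment of $S$ has bounded derivatives of all orders in $\gamma$.*

*(c) For some $\delta_0\in(0,1/2)$, the law of $S$ is within $O(T^{-\delta_0})$ of $\mathcal N(0,\lim\mathbb ESS')$ in bounded Lipschitz distance.*

*(d) Stationary means of functions bounded by $C(1+\bar\ell)$ are analytic in $\gamma$, and are approached geometrically.*

*Proof.* We use the spectral method (Hennion and Hervé, 2001). On bounded functions, define

$$\mathcal L_{z,\gamma}F(y)=\int e^{z'U(y,y',\gamma)}f(y'\mid y,\gamma)F(y')\,dy'.$$

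This operator is holomorphic in $(z,\gamma)$ near $\{0\}\times\Gamma$ by Assumption 1(ii). On $\{0\}\times\Gamma$ it has the simple eigenvalue one and a uniform spectral gap, by (iii). Analytic perturbation of an isolated simple eigenvalue gives

$$(\mathcal L_{z,\gamma})^T1=e^{T\Omega(z,\gamma)}F_{z,\gamma}+O(e^{-cT}),$$

with $\Omega$ and $F$ holomorphic and bounded. The identities $\Omega(0,\gamma)=0$, $\nabla_z\Omega(0,\gamma)=0$ and $F_{0,\gamma}=1$ hold for real $\gamma$, hence for complex $\gamma$.

Replacing $z$ by $z/\sqrt T$ gives (a). It also bounds the moment generating function for $|z|\le1$ and complex $\gamma$, so (b) follows from Cauchy's estimates. For $|z|\le T^{1/6}$, the characteristic function is within $C(1+|z|^3)/\sqrt T$ of the normal one. Together with (a), Gaussian smoothing then gives (c). The stationary law is the dual eigenvector at $z=0$, which gives (d). ∎

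On a fixed, slightly smaller complex neighborhood of $\Gamma$, define

$$R(y,\gamma)=T^{-1/2}\sup_{\gamma'}\left|\nabla_{\gamma'}\big(\ell(y,\gamma')+T\,\mathrm{KL}(\gamma,\gamma')\big)\right|.$$

The supremum of a holomorphic function is at most a constant times its average modulus on a larger neighborhood. Lemma A1(a) and Jensen's inequality therefore give

$$\mathbb E_\gamma R^2\le C,\qquad \mathbb P_\gamma(R>u)\le Ce^{-cu^2}\quad(u\le c\sqrt T).\tag{A1}$$

By Cauchy's estimates, every derivative of $\ell(y,\cdot)+T\,\mathrm{KL}(\gamma,\cdot)$ is $O(\sqrt TR)$. Since $\mathrm{KL}(\gamma,\gamma')\asymp d^2$ with $d=|\gamma'-\gamma|$,

$$-CTd^2-\sqrt TRd\le\ell(y,\gamma')-\ell(y,\gamma)\le-cTd^2+\sqrt TRd.\tag{A2}$$

In the definition of $W$, multiply $\Pi$ by a smooth cutoff that equals one near the support of $G_0$ and zero near the boundary of $\mathcal A$. Let $\gamma=(\alpha,\theta_0)$ with $\alpha$ in the support, and let $\gamma'=(a,\theta)$. The stationary mean of $W$ has zero $a$-derivative at $\gamma$, because $\Pi J=I_{\theta\alpha}$. Hence

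$$\begin{aligned}W(y,a,\theta)-W(y,\alpha,\theta_0)&=-TH(\alpha)(\theta-\theta_0)+O(Td^2+\sqrt TRd),\\ v'[W(y,a,\theta_0)-W(y,\alpha,\theta_0)]&=\tfrac T2(a-\alpha)'Q_v(\alpha)(a-\alpha)+O(Td^3+\sqrt TRd).\end{aligned}\tag{A3}$$

Let $\widehat{\mathbb E}$ denote the posterior expectation over the type $A$, given $y$, under $(\widehat\theta,\widehat G)$. When $\widehat\theta$ is interior, the first-order conditions for $\theta$, the interior atoms and the positive weights imply

$$P_N\widehat{\mathbb E}\,W(Y,A,\widehat\theta)=0,\qquad P_N\widehat{\mathbb E}\,\beta(A)=\int\beta\,d\widehat G\quad\text{for every function }\beta.\tag{A4}$$

The first equation also holds for the one-step estimator, with $\widehat{\mathbb E}$ denoting evaluation at the assigned group.

### A.2 Proof of Theorem 1

For either estimator, let $\bar d^2=P_N\widehat{\mathbb E}|(A,\widehat\theta)-(\alpha_{i0},\theta_0)|^2$. Compare the one-step objective with its value at $\theta_0$ and the minimizer in $B(K)$. By (A1), (A2) and Cauchy–Schwarz,

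$$cT\bar d^2-O_p(\sqrt T)\,\bar d\le CT\,B(K)+O_p\big(\sqrt{T\,B(K)}\big).$$

Thus $\bar d^2=O_p(1/T+B(K))$.

For the mixture, $\widehat{\mathbb E}\ell(y,A,\widehat\theta)\ge\ln p_{\widehat G,\widehat\theta}(y)$, since the difference is a Kullback–Leibler divergence. As a competitor, round the minimizer in $B(K)$ to a $T^{-1/2}$-net of $\mathcal A$, and give its $O(T^{q/2})$ distinct points equal weights. This adds $O_p(\ln T)$ to the right-hand side, so $\bar d^2=O_p((\ln T)/T+B(K))$.

Both estimators are therefore consistent. By (A3) and (A4),

$$0=P_Ns_i-\big(P_NH(\alpha_{i0})\big)(\widehat\theta-\theta_0)+O_p(\bar d^2+1/T).$$

The $s_i$ are i.i.d. with mean zero. By Lemma A1 and Lyapunov's theorem, $\sqrt{NT}P_Ns_i\xrightarrow d\mathcal N(0,H)$. This proves the theorem. ∎

We record two consequences of $\bar d=o_p(1)$ for the mixture. First, (A4) shows that the posteriors couple $\widehat G$ with the empirical law of the $\alpha_{i0}$ at quadratic cost at most $\bar d^2$. So $\widehat G\to G_0$ weakly in probability. Second, expanding (A4) in $\theta$ alone gives

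$$T(H+o_p(1))(\widehat\theta-\theta_0)=P_N\widehat{\mathbb E}\,W(Y,A,\theta_0).\tag{A5}$$

### A.3 Lemmas under smooth heterogeneity

From now on Assumptions 1–3 hold, and we omit $\theta_0$ from the notation. Write $f_a=e^{\ell(y,a)}$. Set

$$\lambda=\ln T,\qquad\eta=N^{-3},\qquad\varepsilon=T^{q/2}/N,\qquad\tau=T^{-M_0},$$

where $M_0$ is a large constant such that $\sqrt\tau\le\eta$. By Assumption 3, $\varepsilon\le T^{-c}\sqrt{T/N}$.

On $\{g\ge\eta/8\}$ all derivatives of $\ln g$ are $\prec1$. So $g$ changes there by a factor $1+o(1)$ over distances $O(T^{-1/4})$.

Let $b=b(y)$ maximize $f_a$ over $\mathcal A$, and put $x=\sqrt T(a-b)$. Define

$$\mathcal Y=\{y:R(y,b)\le\lambda,\ g(b)\ge\eta\},\qquad\mathcal Y'=\mathcal Y\cap\{g(b)\ge4\eta\}.$$

By (A2), $\sqrt T|b-a|+R(y,b)\le CR(y,a)$. With (A1), this gives for every distribution $G$

$$\int_{y\notin\mathcal Y'}(p_0+p_G)\le C\eta+G(g<5\eta).\tag{A6}$$

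It also shows that, with probability tending to one, every $Y_i$ satisfies $g(b)\ge8\eta$ and $R(Y_i,b)\le C\sqrt{\ln T}$. We work on this event. Let $P_*$ denote integration against $p_0$ over $\mathcal Y$.

A *polynomial* $P(x)$ has fixed degree and coefficients $\prec1$, which may depend on $y$. For $y\in\mathcal Y$, the gradient of $\ell(y,\cdot)+T\,\mathrm{KL}(b,\cdot)$ vanishes at $b$ and its Hessian is $O(\lambda\sqrt T)$. This gives the first bound below. Taylor expansion on $|x|\le\lambda$ and integration against $g$ give the second:

$$e^{-C|x|^2}\le\frac{f_a}{f_b}\le e^{-c|x|^2},\qquad\frac{f_a}{p_0}=\frac{\phi_{J(b)}(a-b)}{g(b)}\big(1+T^{-1/2}P(x)\big)+O(T^{-M}).\tag{A7}$$

Here $\phi_J$ is the $\mathcal N(0,(TJ)^{-1})$ density. In particular $1\le f_b/p_0\le T^C$, and the region $|x|>\lambda$ contributes $O(T^{-M})$ to the integrals below.

For a distribution $G$ on $\mathcal A$ and a function $w(y,a)$, define

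$$\langle w\rangle_G=\frac{\int wf_a\,dG(a)}{p_0},\qquad\rho=\langle1\rangle_G=\frac{p_G}{p_0},\qquad h^2=\int\frac{(p_G-p_0)^2}{p_G+p_0}.$$

Call $w$ *regular* if, on $\mathcal Y$, it satisfies $w\prec1+|x|^2$ and equals a polynomial up to $O(T^{-M})$ on $|x|\le\lambda$. In that case $\langle w\rangle_G\prec\rho+T^{-M}$.

The next lemma says that a mixture that fits the data also reproduces the true posterior moments.

**Lemma A2.** *For each multi-index $j$, uniformly in $G$,*

$$P_*\frac{(\langle x^j\rangle_G-\langle x^j\rangle_{G_0})^2}{1+\rho}\prec h^2+T^{-M}.$$

*Proof.* Fix $\delta\in(0,1/2)$. Split $y=(y^-,y^+)$, where $y^+$ contains the last $T'=\lceil T^{1-\delta}\rceil$ observations, so that $f_a=f_a^-f_a^+$. Let $\bar p=p_G+p_0$, and let $\bar p^-$ be its marginal on $y^-$. Define $b^-$ and $\mathcal Y^-$ from $y^-$ as above, with $\eta/2$ in place of $\eta$.

We may restrict the integral to those $y\in\mathcal Y$ for which

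$$y^-\in\mathcal Y^-,\qquad|b-b^-|\le\lambda/\sqrt T,\qquad R(y^+,b^-)\le\lambda,$$

where the last quantity is computed from the final $T'$ transitions. Indeed, the rest of $\mathcal Y$ has probability $O(T^{-M})$ under every $a$, and the integrand is $\prec1+\rho$. Put $z=\sqrt{T'}(a-b^-)$ and $\mathcal B=\{a:|a-b^-|\le2\lambda/\sqrt T\}$.

*Removing the last periods.* On $\mathcal B$ we have $z\prec T^{-\delta/2}$, and all $z$-derivatives of $\ln(f_a^+/f_{b^-}^+)$ are $O(\lambda)$. Also $x=\sqrt{T/T'}\,z+\sqrt T(b^--b)$. Hence $x^jf_a^+/f^+_{b^-}$ is within $O(T^{-M})$ of a linear combination of monomials $z^k$, $|k|\le k_0$, with coefficients $\prec T^{\delta|j|/2}$.

By (A7), applied to $y$ and to $y^-$, points outside $\mathcal B$ are negligible and $\bar p\ge f^+_{b^-}\bar p^-/4$. Integrating out $y^+$, the quantity in the lemma is

$$\prec T^{\delta|j|}\sum_{|k|\le k_0}\int_{\mathcal Y^-}\frac{\left(\int_{\mathcal B}z^kf_a^-\,d(G-G_0)\right)^2}{\bar p^-}\,dy^-+T^{-M}.\tag{A8}$$

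*Estimating $z^k$ from the last periods.* Fix $y^-\in\mathcal Y^-$. Let $\xi(a)$ be the stationary mean, under $a$, of $J(b^-)^{-1}\nabla_\alpha\ln f(Y_t\mid Y_{t-1},b^-)$. Then $\xi(a)=a-b^-+O(|a-b^-|^2)$. By the inverse function theorem, $z^k$ equals a polynomial in $\sqrt{T'}\xi(a)$ up to $O(T^{-M})$ on $\mathcal B$. Its coefficients are bounded. Let $n$ be its degree.

Divide $y^+$ into $2n$ blocks of nearly equal length, and compute the sample analog of $\sqrt{T'}\xi(a)$ on each even-numbered block. In every monomial, replace the factors by the analogs from distinct blocks. Truncate the result at $\pm\lambda^{n+1}$ and call it $\widehat z_k$. Successive conditioning and Lemma A1(a),(d) give

$$\widehat z_k\prec1,\qquad\mathbb E_a[\widehat z_k\mid y^-]=z^k+O(T^{-M})\quad(a\in\mathcal B).$$

Consequently,

$$\int_{\mathcal B}z^kf_a^-\,d(G-G_0)=\int\widehat z_k\,(p_G-p_0)\,dy^++O(T^{-M})\,\bar p^-.$$

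By Cauchy–Schwarz, the square of the integral on the right is $\prec\bar p^-\int(p_G-p_0)^2/\bar p\;dy^+$. So (A8) is $\prec T^{\delta|j|}h^2+T^{-M}$. Since $\delta$ is arbitrary, the lemma follows. ∎

Choose $j_0$ large enough to cover the finitely many expansions used below at accuracy $\tau$. Define

$$\sigma=\tau+\sum_{|j|\le j_0}|\langle x^j\rangle_G-\langle x^j\rangle_{G_0}|,\qquad\widetilde\sigma=\min(\sigma,\rho+\tau),\qquad\Xi=\frac{\sigma^2}{1+\rho}.$$

If $w$ is regular and $\langle w\rangle_{G_0}=O(\tau)$, then

$$\langle w\rangle_G\prec\widetilde\sigma,\qquad\frac{\widetilde\sigma\sigma}{\rho+\tau}+\left(\frac{\widetilde\sigma}{\rho+\tau}\right)^2\le C\,\Xi,\qquad P_*\Xi\prec h^2+\tau.\tag{A9}$$

The middle bound is immediate for $\rho\ge1/2$. For $\rho<1/2$ it follows from $\sigma\ge|\rho-1|\geq1/2$.

**Lemma A3.** *Let $w$ be regular. Let $G$ range over distributions, and $G'$ over signed measures with $|G'|\le G$. Let $\Omega\prec1$ be a fixed $T^C$-Lipschitz function of $(\rho,\langle w\rangle_{G'})$. Then, uniformly in $(G,G')$,*

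$$(P_N-P_*)\Omega\prec(\varepsilon P_*\Omega^2)^{1/2}+\varepsilon.$$

*Proof.* Partition $\mathcal A$ into cubes of side $T^{-1/2-\delta}$. On $\mathcal Y$, the $k$-th derivatives of $a\mapsto x^jf_a/p_0$ are $O(T^{C+k/2})$, with $C$ independent of $k$. So the local moments of $G$ and $G'$, up to a fixed order, determine $\Omega$ within $T^{-M}$. Rounding these $O(T^{q/2+q\delta})$ moments gives a net of log-cardinality $O(T^{q/2+q\delta}\ln T)$. Apply Bernstein's inequality and a union bound, and note that $\delta$ is arbitrary. ∎

Let $\mathcal F$ be the class of functions, possibly depending on $T$, that vanish outside $\{g>\eta/4\}$ and are $\prec1$ on that set together with all their derivatives.

**Lemma A4.** *Let $\varphi$ be smooth. There are $\beta,\beta_\varphi\in\mathcal F$, with $\beta_\varphi=\varphi+\widetilde O(T^{-1/2})$ on $\{g>\eta/4\}$, such that whenever $g(a)\ge2\eta$,*

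$$\mathbb E_a\big[\mathbf 1_{\mathcal Y}\langle W-\beta\rangle_{G_0}\big]=O(T^{-M}),\qquad\mathbb E_a\big[\mathbf 1_{\mathcal Y}\langle\beta_\varphi\rangle_{G_0}\big]=\varphi(a)+O(T^{-M}).$$

*Proof.* Let $S$ collect the centered and normalized derivatives of $\ell$ at $a$, up to a fixed order, with $S_1=T^{-1/2}\nabla_a\ell(y,a)$. On the event $R(y,a)\le c\lambda$, expand $\ell$, $g$ and the integrand around $a$ in the variable $z=\sqrt T(A-a)$. The leading posterior kernel is $\exp(S_1'z-z'Jz/2)$, whose normalized moments are polynomials in $S_1$. So, for any $\beta\in\mathcal F$,

$$\langle W\rangle_{G_0}=W(y,a)+P_1(a,S)+O(T^{-M}),\qquad\langle\beta\rangle_{G_0}=\beta(a)+T^{-1/2}P_2(a,S)+O(T^{-M}).$$

Here $P_1$ and $P_2$ are polynomials in $S$ with coefficients in $\mathcal F$, and $P_2$ is linear in $\beta$.

The complementary event is negligible, and $\mathbb E_aW(Y,a)=0$. By Lemma A1(b), the functions $\beta_0=\mathbb E_aP_1$ and $\mathcal D\beta=\mathbb E_aP_2$ belong to $\mathcal F$. Take $\beta=\sum_{n\le2M}(-T^{-1/2}\mathcal D)^n\beta_0$. Define $\beta_\varphi$ likewise, with $\varphi$ in place of $\beta_0$. Both sums telescope. ∎

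### A.4 Proof of Lemma 1

Tile $\mathbb R^q$ by cubic *cells* of side $T^{-1/4}$. Retain those whose center $a_m$ satisfies $g(a_m)\ge2\eta$, and write $J_m=J(a_m)$. Let $\omega_m$ be the indicator of cell $m$, convolved with a radial mollifier of radius $T^{-1/3}$. Then $\sum_m\omega_m\le1$, with equality on $\{g\ge3\eta\}$.

Fix $\delta>0$. Equal weights on an $O(T^{-1/2})$-net give $\ln\rho\ge-C\ln T$ on $\mathcal Y$. This proves the bound up to a factor $T^{C\delta}$ when $\kappa^2\le\delta\ln T$. By using fewer atoms if necessary, we may therefore assume $\delta\ln T\le\kappa^2\le C\ln T$.

Let $\mathbb L$ be a lattice of unit covolume whose dual has minimal distance $r_q$. Put $\kappa'=(1-\delta)\kappa$ and $\mathbb L_m=(\kappa'\sqrt T)^{-1}J_m^{-1/2}\mathbb L$. For each $m$, place mass $\operatorname{covol}(\mathbb L_m)\,g(a)\,\omega_m(a)$ at each $a\in\mathbb L_m$. The number of atoms is at most $(1+o(1))(\kappa'\sqrt T)^qV\le K$. By Poisson summation the total mass is $1+O(\eta)$. Normalize it to obtain $G$.

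For $y\in\mathcal Y'$ only boundedly many cells matter. By (A7), $g\,\omega_mf_a/p_0=\phi_{J_m}(a-b)P(x)+O(T^{-M})$. The Fourier transform of this function is a Gaussian times a polynomial. Poisson summation thus gives

$$\rho-1\prec e^{-2\pi^2r_q^2\kappa'^2}+\eta\quad\text{on }\mathcal Y'.$$

Now $\ln\rho\ge(\rho-1)-(\rho-1)^2$. Since $G(g<5\eta)=O(\eta)$, (A6) shows that $(\rho-1)\mathbf 1_{\mathcal Y'}$ has mean $O(\eta)$. Chebyshev's inequality gives $P_N\ln\rho\ge-\widetilde O(e^{-4\pi^2r_q^2\kappa'^2}+1/N)$. Since $\kappa^2\le C\ln T$ and $\delta$ is arbitrary, the lemma follows. ∎

### A.5 Proof of Theorem 2

If $\kappa\le1$, then (2) follows from Theorem 1. When $\kappa$ is bounded away from zero, Lemma 1 gives

$$P_N\ln(p_{\widehat G,\widehat\theta}/p_0)\ge-\widetilde O(\Delta),\qquad\Delta=e^{-4\pi^2r_q^2\kappa^2}+\varepsilon.\tag{A10}$$

The rest of the proof uses only (A4) and (A10), for some $\Delta$ with $\varepsilon\le\Delta=O(1)$. All quantities are evaluated at $G=\widehat G$. Put

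$$t=\sqrt T|\widehat\theta-\theta_0|,\qquad\iota=\frac\tau{\rho+\tau},\qquad\mathcal P=P_N\big[\iota\,\widehat{\mathbb E}(1+|x|^2)\big],\qquad\Psi(\rho)=\frac1{\rho+\tau}-1.$$

The term $\mathcal P$ accounts for individuals whom the mixture fits very poorly.

**Moving to $\theta_0$.** We have $p_0\ge T^{-C}f_{\alpha_{i0}}$ at the data. Hence (A10) and the argument in A.2 give $\bar d^2\prec1/T$, and then $t\prec T^{-1/2}$.

The posterior at $\widehat\theta$ is the posterior at $\theta_0$ tilted by a factor $e^{\zeta(a)}$, where $|\zeta|\le Ct|x|\prec1$. By (A7),

$$\widehat{\mathbb E}e^{c|x|^2}\le e^{\widetilde O(1)}/\rho,\qquad\text{so}\qquad\widehat{\mathbb E}|x|^2\prec1+\ln_+(1/\rho).\tag{A11}$$

Let $w\prec1+|x|^2$. Replacing $e^\zeta$ by one changes each of $\langle we^\zeta\rangle$ and $\langle e^\zeta\rangle$ by $\widetilde O(t\rho+T^{-M})$. Moreover $\widehat{\mathbb E}w\prec T$ and $\rho\,\widehat{\mathbb E}w\prec\rho+T^{-M}$. Thus $\langle w\rangle=\rho\,\widehat{\mathbb E}w+\widetilde O(t\rho+\tau^2)$, that is,

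$$\widehat{\mathbb E}w=\frac{\langle w\rangle}{\rho+\tau}+\iota\,\widehat{\mathbb E}w+\widetilde O(t+\tau).\tag{A12}$$

An atom with $g<5\eta$ has $|x|>T^{1/4}$ for every data point. Its posterior weight is negligible when $\rho\ge\tau$, by (A11). When $\rho<\tau$ we have $\iota>1/2$. Hence (A4) and Markov's inequality give

$$\widehat G(g<5\eta)\le2T^{-1/2}\mathcal P+O(T^{-M}).\tag{A13}$$

**Rate of the fitted density.** Since $\widehat\theta$ is stationary given $\widehat G$, and $\nabla_\theta^2\ln p_{\widehat G,\theta}\ge-CT$ on $\mathcal Y$, (A10) yields $P_N\ln\rho\ge-\widetilde O(\Delta+t^2)$.

Let $\Omega=\ln\frac{1+\rho}2$. The standard comparisons between Kullback–Leibler and Hellinger distances give $P_*\Omega\le-ch^2+C\eta$ and $P_*\Omega^2\le Ch^2$. By Lemma A3,

$$\tfrac12P_N\ln\rho+P_N\ln\frac{1+\rho}{2\sqrt\rho}=P_N\Omega\le-ch^2+\widetilde O(h\sqrt\varepsilon+\varepsilon).$$

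The second logarithm is nonnegative, and is at least $c(1+\ln(1/\rho))$ when $\rho\le1/2$. With (A11), we conclude that

$$h^2+\mathcal P\prec\Delta+t^2.\tag{A14}$$

**Expansion of the score.** Let $w$ be regular with $\langle w\rangle_{G_0}=0$. Apply (A12), and then Lemma A3 and (A9) to $\langle w\rangle/(\rho+\tau)$. This gives

$$P_N\widehat{\mathbb E}w=P_*\langle w\rangle+P_*[\langle w\rangle\Psi(\rho)]+P_N[\iota\,\widehat{\mathbb E}w]+\widetilde O(h\sqrt\varepsilon+\varepsilon+t).\tag{A15}$$

The third term on the right is $\prec\mathcal P$. The second is $\prec h^2+\tau$ by (A9), because $|\Psi(\rho)|\le\sigma/(\rho+\tau)$.

The first term is linear in $\widehat G$, and Lemma A4 removes it. Take

$$\psi=\langle W-\beta\rangle_{G_0},\qquad w(y,a)=W(y,a)-\beta(a)-\psi(y).$$

This $w$ is regular by (A3) and Taylor expansion. We have $P_*\langle w\rangle=\int\mathbb E_a[\mathbf 1_{\mathcal Y}w]\,d\widehat G$. The integrand equals $-\beta(a)+O(T^{-M})$ when $g(a)\ge5\eta$, and is $\prec1$ everywhere. By (A13), $P_*\langle w\rangle=-\int\beta\,d\widehat G+\widetilde O(T^{-1/2}\mathcal P+\tau)$.

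By (A4), the right-hand side of (A5) equals $P_N\psi+\int\beta\,d\widehat G+P_N\widehat{\mathbb E}w$. Therefore

$$\begin{aligned}T(H+o_p(1))(\widehat\theta-\theta_0)-P_N\psi={}&P_*[\langle w\rangle\Psi(\rho)]+P_N[\iota\,\widehat{\mathbb E}w]\\&+\widetilde O(T^{-1/2}\mathcal P+h\sqrt\varepsilon+\varepsilon+t).\end{aligned}\tag{A16}$$

By (A14), the right-hand side is $\prec\Delta+t$. The term $\widetilde O(t)$ is $o_p(T|\widehat\theta-\theta_0|)$, so it is absorbed on the left.

Given $g(\alpha_{i0})\ge2\eta$, the difference $\mathbf 1_{\mathcal Y}\psi(Y_i)-Ts_i$ has mean $O(T^{-M})$ and variance $\prec1$. Thus $P_N\psi=TP_Ns_i+\widetilde O(N^{-1/2})$, and

$$\widehat\theta-\theta_0=H^{-1}P_Ns_i+\widetilde O(\Delta/T)+o_p((NT)^{-1/2}).$$

Finally, $\varepsilon/T\le T^{-c}(NT)^{-1/2}$. Also $1/T\prec K^{-2/q}$ when $\kappa^2\le C\ln T$, while for larger $\kappa$ the exponential term is negligible. This proves (2). If $K\ge(1+\delta)K^+$, then $\Delta\le T^{-c}\sqrt{T/N}$, which proves (3). ∎

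### A.6 Proof of Theorem 3

Since $\widehat G\to G_0$ weakly, balls of a fixed radius centered in the support have $\widehat G$-mass bounded below. By (A2), for every fixed $\delta_1>0$, the posterior mass of $\{|A-\alpha_{i0}|>\delta_1\}$ is then $O(e^{-cT})$ uniformly in $i$. We choose $\delta_1$ so small that the cubic term in (A3) is dominated by the quadratic one within distance $2\delta_1$. Passing to subsequences, either $\kappa\to0$ or $\kappa$ is bounded away from zero.

**The case $\kappa\to0$.** Tile $\mathcal A$ by cubes of side $(c/K)^{1/q}$. By Chernoff's bound, with probability tending to one each cube contains at most $CcN/K$ of the $\alpha_{i0}$. Any $K$ points lie in or next to at most $3^qK$ cubes. Taking $c$ small gives $B(K)\ge c'K^{-2/q}$.

Let $\widetilde d^2=P_N\widehat{\mathbb E}|A-\alpha_{i0}|^2\ge B(K)$. By (A3) and (A5),

$$Tv'(H+o_p(1))(\widehat\theta-\theta_0)\ge cT\widetilde d^2-O_p(1+\sqrt T\widetilde d).$$

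Since $TK^{-2/q}\to\infty$, it follows that $|\widehat\theta-\theta_0|\ge cK^{-2/q}$.

From now on $\kappa$ is bounded away from zero, so (A16) holds. We bound its right-hand side from below in direction $v$. Write $Q=Q_v$ and $Z=T^{-1/2}\nabla_a\,v'W(y,b)$. Taylor expansion and $\langle w\rangle_{G_0}=0$ give, for $|x|\le\lambda$,

$$v'w=Z'x+\tfrac12\big[x'Q(b)x-\operatorname{tr}(Q(b)J(b)^{-1})\big]+T^{-1/2}P(x)+O(T^{-M}).\tag{A17}$$

**Poorly fitted individuals.** Apply (A4) to the indicator of an atom $a_k$. This gives $f_{a_k}e^{\zeta(a_k)}\le Np_0\langle e^\zeta\rangle$ at every data point. If $\rho\le\sqrt\tau$, the right-hand side is at most $3N\sqrt\tau f_b$. By (A7), all atoms then have $|x|^2\ge C_1\ln T$, where $C_1$ can be made arbitrarily large through $M_0$.

We have $v'w(y,b)=O(1)$ by (A17), and $\beta(a)-\beta(b)\prec T^{-1/4}|x|$. So (A3) gives $v'w\ge c|x|^2-C|x|\sqrt{\ln T}-C$ within distance $2\delta_1$ of $b$. Hence $\widehat{\mathbb E}v'w\ge c\,\widehat{\mathbb E}(1+|x|^2)$ at these data points. At all others, $\iota\le\sqrt\tau$ and (A11) applies. Thus

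$$P_N[\iota\,\widehat{\mathbb E}v'w]\ge c\,\mathcal P-\widetilde O(\sqrt\tau).\tag{A18}$$

**Local distribution of $(b,Z)$.** Let $\delta_2=\delta_0/(4q+4)$. Tile $\mathbb R^q$ by cubes $\mathcal C$ of side $T^{-1/2-\delta_2}$. For cubes within $O(T^{-1/4})$ of a retained cell, and any $b'\in\mathcal C$, we claim that

$$P_*(b\in\mathcal C)=g(b')|\mathcal C|\,(1+O(T^{-\delta_2})),\qquad P_*[Z\mathbf 1\{b\in\mathcal C\}]=g(b')|\mathcal C|\,O(T^{-\delta_2}).\tag{A19}$$

Under $a$, let $S_1=T^{-1/2}\nabla_a\ell(Y,a)$ and $S_2=T^{-1/2}\nabla_a\,v'W(Y,a)$. Outside a negligible event,

$$\sqrt T(b-a)=J^{-1}S_1+\widetilde O(T^{-1/2}),\qquad Z=S_2+QJ^{-1}S_1+\widetilde O(T^{-1/2}).$$

The derivative of $\mathbb E_aS_2$ in $a$ equals $\sqrt T(Q+\mathbb E_aS_2S_1')+O(1)$, and it is bounded by Lemma A1(b). So $\mathbb E_aS_2S_1'\to-Q$. It follows that $Z$ and $S_1$ are independent in the normal limit.

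Apply Lemma A1(c), truncating $Z$ at $C\lambda$ and smoothing the indicator of $\sqrt T(\mathcal C-a)$ at scale $T^{-\delta_0/2}$. Then $\mathbb P_a(b\in\mathcal C)$ equals its normal value, and $\mathbb E_a[Z\mathbf 1\{b\in\mathcal C\}]$ equals zero, up to $\widetilde O(T^{-\delta_0/2})$. Integrate against $g(a)$ over the $\lambda/\sqrt T$-neighborhood of $\mathcal C$. The relative error is $\widetilde O(T^{q\delta_2-\delta_0/2})$, which proves (A19).

**Reduction to Gaussian convolutions.** For each retained cell, define

$$u_m(b')=\int_{|a-a_m|\le4\sqrt q\,T^{-1/4}}\phi_{J_m}(a-b')\,\frac{d\widehat G(a)}{g(a)},\qquad L_m=\ln(u_m+\tau).$$

With $D=T^{-1/2}\nabla_{b'}$, let

$$\mathcal J_1=\sum_m\int g\,\omega_m|DL_m|^2,\qquad\mathcal J_2=\sum_m\int g\,\omega_m\frac\tau{u_m+\tau}.$$

Let $y\in\mathcal Y$, and let $b'$ lie both in the cube containing $b$ and in the support of $\omega_m$. Put $A_m=J_m^{-1}Q(a_m)J_m^{-1}$. By (A7), the kernel defining $u_m(b')$ equals $(f_a/p_0)(1+T^{-\delta_2}P(x))+O(T^{-M})$. Applying $D$ or $D^2$ multiplies the kernel by $J_mx$ or $J_mxx'J_m-J_m$, up to terms $T^{-\delta_2}P(x)$. Comparing with (A17), we obtain at $b'$

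$$\begin{gathered}u_m=\rho+\widetilde O(T^{-\delta_2}\widetilde\sigma),\qquad|Du_m|+|D^2u_m|\prec\widetilde\sigma,\\ \langle v'w\rangle=Z'J_m^{-1}Du_m+\tfrac12\operatorname{tr}(A_mD^2u_m)+\widetilde O(T^{-\delta_2}\widetilde\sigma).\end{gathered}\tag{A20}$$

To justify the factors $\widetilde\sigma$, replace $\widehat G$ by $G_0$. Then $u_m=\rho=1$, and $Du_m$, $D^2u_m$ and $\langle w\rangle$ vanish, all up to $O(T^{-M})$. So each remainder polynomial has negligible $G_0$-average, and (A9) applies.

Let $F_1=\Psi(u_m)J_m^{-1}Du_m$ and $F_2=\frac12\Psi(u_m)\operatorname{tr}(A_mD^2u_m)$. By (A9) and (A20),

$$\langle v'w\rangle\Psi(\rho)=Z'F_1+F_2+\widetilde O(T^{-\delta_2}\Xi),\qquad|F_1|+|F_2|\prec\Xi.$$

Multiply by $\omega_m(b')/|\mathcal C|$. Integrate over $b'\in\mathcal C$ and over $\{y:b\in\mathcal C\}$, and sum over $\mathcal C$ and $m$. The weights add up to one on $\mathcal Y'$. Elsewhere we use $\langle w\rangle\Psi(\rho)\prec1+\rho$, (A6) and (A13). By (A19),

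$$P_*[\langle v'w\rangle\Psi(\rho)]=\sum_m\int g\,\omega_mF_2+\widetilde O(T^{-\delta_2}h^2+T^{-1/2}\mathcal P+\eta).$$

Now integrate by parts, using $\Psi'(u)=-(u+\tau)^{-2}$. The main term is $\frac12\sum_m\int g\,\omega_m(DL_m)'A_mDL_m$. The other term is absorbed in the remainder, because $D(g\omega_m)\prec T^{-1/6}g$ and $F_1\prec\Xi$. Assumption 4 yields

$$P_*[\langle v'w\rangle\Psi(\rho)]\ge c\,\mathcal J_1-\widetilde O(T^{-\delta_2}h^2+T^{-1/2}\mathcal P+\eta).\tag{A21}$$

Moreover, (A19), (A20) and Lemma A3 give

$$\mathcal J_2\le2P_*\iota\le4\mathcal P+\widetilde O(\varepsilon).\tag{A22}$$

**Absorbing $h^2$.** We have $D^ju_m\prec u_m+\tau$, so $D^jL_m\prec1$ for $|j|\ge1$. On a unit ball, the Gagliardo–Nirenberg inequality reads $\|F\|_\infty\le C\|F\|_2^{1-\chi}\|F\|_{C^k}^\chi$, with $\chi=q/(2k+q)$. Apply it to $DL_m$ with $k$ arbitrarily large. For every ball $\mathcal B$ of radius $2\lambda/\sqrt T$, this gives

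$$(\operatorname{osc}_{\mathcal B}L_m)^2\prec T^{q/2}\int_{\mathcal B}|DL_m|^2+\tau.\tag{A23}$$

Let $\beta_1=\tanh(L_m/2)$ on each retained cell $m$, and $\beta_1=0$ elsewhere. Put

$$\bar\beta=\frac{\langle\beta_1\rangle}{\rho+\tau},\qquad e=\bar\beta-\frac{\rho+\tau-1}{\rho+\tau+1}.$$

By (A4) and (A12), $\int\beta_1d\widehat G=P_N\bar\beta+\widetilde O(\mathcal P+t+\tau)$. By (A13), $\int\beta_1d\widehat G=P_*\langle\beta_1\rangle+O(\mathcal P+\tau)$. Lemma A3 with $G'=\beta_1\widehat G$ therefore gives

$$P_*[\bar\beta\,(\rho+\tau-1)]\prec(\varepsilon P_*\bar\beta^2)^{1/2}+\varepsilon+\mathcal P+t.\tag{A24}$$

For $y\in\mathcal Y'$, only the at most $2^q$ cells within $\lambda/\sqrt T$ of $b$ matter. For each of them, $\omega_m\ge c$ within $O(\lambda/\sqrt T)$ of $b$. By (A20), $|e|$ is bounded by the local oscillations of these $L_m$, plus $\iota+\widetilde O(T^{-\delta_2}\sqrt\Xi+\tau)$. Using (A23), (A19), Fubini's theorem and (A22),

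$$P_*e^2\prec\mathcal J_1+T^{-2\delta_2}h^2+\mathcal P+\varepsilon.\tag{A25}$$

Next, consider the atoms at which $u_m\le10$. In every cube of side $T^{-1/2}$ they carry $\widehat G/g$-mass $O(T^{-q/2})$, so they contribute $O(1)$ to $\rho$. The other atoms have $\beta_1\ge9/11$. Thus $\bar\beta\ge1/2$ once $\rho$ exceeds a constant. For bounded $\rho$ we use the definition of $e$. In both cases, on $\mathcal Y'$,

$$\bar\beta\,(\rho+\tau-1)\ge c\,\frac{(\rho-1)^2}{1+\rho}-C(e^2+\tau).$$

Integrate this, using (A6) and (A13) outside $\mathcal Y'$. Since $P_*\bar\beta^2\le C(h^2+P_*e^2+\tau)$, (A24) and (A25) give

$$h^2\prec\mathcal J_1+\mathcal P+\varepsilon+t.$$

Substituting this bound, (A18) and (A21) into (A16), and then using (A22), we arrive at

$$v'\big[T(H+o_p(1))(\widehat\theta-\theta_0)-P_N\psi\big]\ge c\,(\mathcal J_1+\mathcal J_2)-\widetilde O(\varepsilon+t).\tag{A26}$$

**The packing bound.** Fix a small $\delta>0$, and put

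$$\kappa_1^2=(1+\delta)\kappa^2+\delta\ln T,\qquad E=e^{-4\pi^2(1+\delta)\bar r_q^2\kappa_1^2}.$$

Since $K\le K^-$, we have $\tau\le E\le T^{-c}$. We show that

$$\mathcal J_1+\mathcal J_2\ge c\lambda^{-q}E.\tag{A27}$$

In cell $m$, use the coordinates $z=\sqrt TJ_m^{1/2}(b'-a_m)$. Then $u_m=\phi*\mu$, where $\phi$ is the standard normal density. The measure $\mu$ is positive, has total mass at most $T^C$, and has weights $\mu_k$ at the rescaled atoms $z_k$. For a center $z_0$, let $\vartheta(z)=e^{-|z-z_0|^2/(2\varsigma^2)}$, where $\varsigma$ is a large constant depending on $\delta$. Call $z_0$ *sparse* if

$$\sum_k\vartheta(z_k)^2\le\kappa_1^q\int\vartheta^2.$$

Choose a compact subset of $\{g>0\}$ with Fisher volume $V'>(1+\delta)^{-q/2}V$. In the cells that meet it, consider centers at distance at least $2T^{-1/3}$ from the cell boundary. Near these centers, $\omega_m=1$ and $g\ge c$. Their total $z$-volume is at least $(V'-o(1))T^{q/2}$.

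The integral of $\sum_k\vartheta(z_k)^2/\int\vartheta^2$ over these centers is at most $(1+o(1))K$, where $K=\kappa^qVT^{q/2}$. By Markov's inequality, sparse centers have volume at least $cT^{q/2}$. By Fubini's theorem, (A27) follows if every sparse center satisfies

$$\int_{|z-z_0|\le2\lambda}\left(|\nabla_zL_m|^2+\frac\tau{u_m+\tau}\right)dz>E.$$

Suppose this fails at a sparse center. Divide $\mu$ by $u_m(z_0)+\tau$, which leaves its mass at most $T^C$. By (A23) in the $z$ coordinates, $\phi*\mu-1\prec\sqrt E$ on the ball.

Completing a square in the Fourier domain shows that $\vartheta(z)e^{-2\pi i\xi'z}=(\phi*\vartheta_\xi)(z)$, where

$$|\vartheta_\xi(z)|=C\exp\left(\frac{2\pi^2\varsigma^2|\xi|^2}{\varsigma^2-1}-\frac{|z-z_0|^2}{2(\varsigma^2-1)}\right).$$

Hence $\widehat{\vartheta\mu}(\xi)-\widehat\vartheta(\xi)=\int\vartheta_\xi\,(\phi*\mu-1)$, and the integral outside the ball is negligible. Let $R_1=(1+\delta/4)\bar r_q\kappa_1$. Choose $\varsigma>2$ so that $(1+\delta/4)^2\varsigma^2/(\varsigma^2-1)<1+\delta$. Then

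$$\sup_{|\xi|\le R_1}|\widehat{\vartheta\mu}(\xi)-\widehat\vartheta(\xi)|=O(T^{-c}).$$

The same argument applied to $\vartheta^2$, at $\xi=0$, gives $\int\vartheta^2d\mu=\int\vartheta^2+o(1)$.

Take $F$ satisfying (4) with $r<(1+\delta/8)\bar r_q$, and put $\kappa_2=R_1/r\ge(1+\delta/10)\kappa_1$. Since $F(\xi/\kappa_2)\le0$ for $|\xi|\ge R_1$, and $\kappa_2\to\infty$,

$$\int F(\xi/\kappa_2)\,|\widehat{\vartheta\mu}(\xi)|^2d\xi\le\int_{|\xi|\le R_1}F(\xi/\kappa_2)\,|\widehat\vartheta(\xi)|^2d\xi+o(1)=\int\vartheta^2+o(1).$$

On the other hand, the left-hand side equals

$$\kappa_2^q\sum_{k,l}\mu_k\mu_l\,\vartheta(z_k)\vartheta(z_l)\,\widehat F(\kappa_2(z_k-z_l)).$$

Keep only the diagonal terms, which is legitimate because $\widehat F\ge0$. Cauchy–Schwarz and sparsity bound this sum below by

$$\kappa_2^q\sum_k\mu_k^2\vartheta(z_k)^2\ge\kappa_2^q\,\frac{\left(\int\vartheta^2d\mu\right)^2}{\sum_k\vartheta(z_k)^2}\ge\big((1+\delta/10)^q+o(1)\big)\int\vartheta^2.$$

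This is a contradiction, so (A27) holds.

**Conclusion.** Since $K$ is below $K^-$ by a fixed factor, $E\ge T^c\sqrt{T/N}$ for small $\delta$. Thus $\lambda^{-q}E$ dominates both $\widetilde O(\varepsilon)$ and $P_N\psi=O_p(\sqrt{T/N})$. Absorbing $\widetilde O(t)$ on the left of (A26) gives $T|\widehat\theta-\theta_0|\ge c\lambda^{-q}E$. Finally, $1/T\ge cK^{-2/q}$, $\kappa^2=O(\ln T)$, and $\delta$ is arbitrary. This proves the theorem. ∎

### A.7 Proof of Corollary 1

Let $\psi_\varphi=\langle\beta_\varphi\rangle_{G_0}$ and $w=\sqrt T(\beta_\varphi(a)-\psi_\varphi(y))$. This function is regular. Indeed, $w\prec1+|x|$ for $|x|\le T^{1/4}$, and $w\prec\sqrt T\le|x|^2$ otherwise. By (A4), Lemma A4 and (A13),

$$P_N\widehat{\mathbb E}w=\sqrt T\left(\int\beta_\varphi\,d\widehat G-P_N\psi_\varphi\right),\qquad P_*\langle w\rangle=\sqrt T\int(\beta_\varphi-\varphi)\,d\widehat G+\widetilde O(\mathcal P+\tau).$$

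So (A14) and (A15) give $\int\varphi\,d\widehat G-P_N\psi_\varphi\prec T^{-1/2}(\Delta+t)$. This is $o_p(N^{-1/2})$, because $\Delta\le T^{-c}\sqrt{T/N}$ and $t=O_p(N^{-1/2})$.

Given $g(\alpha_{i0})\ge2\eta$, the difference $\mathbf 1_{\mathcal Y}\psi_\varphi(Y_i)-\varphi(\alpha_{i0})$ has mean $O(T^{-M})$ and variance $\prec1/T$. Lastly, replacing $\theta_0$ by $\widehat\theta$ in $\varphi$ costs $O_p((NT)^{-1/2})$. ∎

### A.8 Proof of Corollary 2

Let $K_0=\lceil2K^+\rceil$, so that $K_0\prec T^{q/2}$ and $K_0\le N$ for large $T$. By the definition of $\widehat K$, the average log-likelihood at $\widehat K$ falls short of that at $K_0$ by at most $O(K_0\ln N/N)\prec\varepsilon$. By Lemma 1 at $K_0$, the inequality in (A10) holds with $\Delta\le T^{-c}\sqrt{T/N}$. The selected estimator also satisfies (A4). These are the only properties used in A.5 and A.7. ∎
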